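# Approximation Thresholds for Crude Oil Transportation Planning with a Limited Fleet

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chu, Chu, Zhou, Chen, and Shen solved a crude oil transportation problem in polynomial time for an unlimited fleet. They left open the case in which the client ports compete for tankers. We determine, up to constant factors, how well this case can be solved in polynomial time when costs and inventory limits may vary over time. Tankers are identical, deliveries are direct, and a trip occupies a tanker for one period. Holding and backlogging costs are linear. Outsourcing and time-varying purchase costs are allowed. Let $\kappa\ge1$ bound the ratio, in either direction, between a client's holding and backlogging rates in the same period. The results are: 1) a polynomial algorithm that respects the fleet size and the tanker capacity exactly, exceeds inventory limits by at most one tanker load, and costs at most $13\kappa$ times the optimum; 2) unless P = NP, the ratio cannot be reduced to $1+c\kappa$, where $c>0$ is an absolute constant, and the excess cannot be reduced below one eighth of a load, even with two tankers; and 3) with stationary rates, the ratio $1+c\sqrt\kappa$ is still NP-hard to achieve. For stationary rates, the exact order between $\sqrt\kappa$ and $\kappa$ remains open.

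**Note to Practitioners**—Ports that share a fleet cannot be planned separately. This paper coordinates them with linear programming and a rounding procedure that never adds or overloads a tanker. The guarantee does not deteriorate with the number of ports, tankers, or periods. It is a worst-case guarantee, and the linear program also gives a lower bound for the instance at hand. If inventory limits are imposed, a margin of one cargo on each side is needed to use the plan.

**Index Terms**—Approximation algorithm, backlogging, crude oil transportation, hardness of approximation, limited fleet, lot sizing.

## I. INTRODUCTION

A supplier of crude oil must decide when each client port receives a tanker and how much the tanker carries. Chu *et al.* [1] study this question with direct deliveries, backlogging, inventory limits, and stationary costs. Their fleet is unlimited, so the ports are independent, and each one is planned in $O(T^3)$ time over $T$ periods. They name three extensions as open: a limited fleet, outsourcing, and time-varying purchase costs. We study a model that contains all three.

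The limited fleet is the essential difficulty. If clients are read as items and tankers as machines, the problem becomes multi-item lot sizing on identical parallel machines, where a machine makes one item per period. This is a small-bucket model in the line of Karmarkar and Schrage [2], without changeover costs.

Miller and Wolsey [3] give tight formulations for such models when every lot is full. Partial loads are not covered. For multi-item capacitated lot sizing, Bitran and Matsuo [4] bound the error of a linear programming approximation in terms of the instance data.

Levi *et al.* [5] obtain a 2-approximation for multi-item lot sizing with uniform capacities, and Li [6] obtains a 10-approximation with nonuniform capacities. In their model, all items share each order and there is no backlogging. Here, a tanker sent to one client is lost to all the others.

Without tanker capacities and inventory limits, and with equal holding and backlogging rates, our problem is a case of matroid median. Constant ratios are known for that problem [7]–[9]. With capacities, the algorithms of Li [10] and Byrka *et al.* [11] for the related $k$-median problem enlarge either the number of facilities or their capacity. Inventory limits are related to pinwheel scheduling, whose infinite-horizon version is proved NP-hard by Kleinberg and Mishra [12]. We know of no published constant ratio for the limited-fleet problem.

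Our idea is to sample one unit of demand out of every tanker load and to reserve a tanker for each sampled unit. The remaining imbalance of a client is then at most one load over any time interval. Hence, a single further tanker can cover it, and capacity plays no role in placing the further tankers. This extends the reduction of demands modulo the tanker capacity in [1].

Several tools come from earlier work. Decomposing by remainders of cumulative demand is familiar from constant-capacity lot sizing formulations [13], [14], and a random shift is used in [5]. Rounding cumulative quantities follows Shmoys and Tardos [15]. Groups that are guaranteed an open facility are standard for matroid median [7], [8]. Our reductions use a counting device of Lenstra *et al.* [16].

Section II describes the problem. Section III formulates it, states the results, and gives the relaxation. Section IV presents the algorithm. Section V proves the lower bounds, and Section VI concludes.

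## II. PROBLEM DESCRIPTION

There are $n$ clients with known demands over $T$ periods. Each tanker has capacity $C$ and serves one client per trip. Demand may be met early at a holding cost or late at a backlogging cost. All demand must be met by the end of the horizon.

An *option* is a way of delivering to a given client in a given period. It has a fixed cost per tanker and a unit cost, which may include the purchase price. The options are partitioned into *pools*, and each pool has a given number of tankers.

An instance is *basic* if there is one option for each client and period, and the options of a period form one pool. This is the setting of [1] with a limited fleet. As there, travel time is neglected, so a tanker is available again in the next period. Further options can represent other supplier ports with their own fleets. Outsourcing is an option with zero fixed cost in an unlimited pool.

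## III. MATHEMATICAL FORMULATION

We use the following notation. All finite data are rational.

| Symbol | Meaning |
|---|---|
| $D_{it}\ge0$ | demand of client $i$ in period $t$ |
| $O_{it}$ | options of client $i$ in period $t$ |
| $K_o,\ p_o\ge0$ | fixed and unit costs of option $o$ |
| $m_P$ | number of tankers in pool $P$, possibly infinite |
| $S^-_{it}\le0\le S^+_{it}$ | inventory limits, possibly infinite |
| $h_{it},\ g_{it}\ge0$ | holding and backlogging rates |
| $H_{it}(I)$ | $\max(h_{it}I,-g_{it}I)$ |
| $\kappa\ge1$ | a number with $h_{it}\le\kappa g_{it}$ and $g_{it}\le\kappa h_{it}$ for all $i,t$ |
| $y_o,\ x_o$ | number of tankers and quantity shipped with option $o$ |
| $I_{it}$ | inventory at the end of period $t$ |

The problem is

$$\text{Minimize}\quad \sum_o(K_oy_o+p_ox_o)+\sum_{i,t}H_{it}(I_{it})\tag{1}$$

subject to

$$I_{it}=I_{i,t-1}+\sum_{o\in O_{it}}x_o-D_{it},\qquad I_{i0}=I_{iT}=0,\tag{2}$$

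$$0\le x_o\le Cy_o,\qquad y_o\text{ integer},\tag{3}$$

$$\sum_{o\in P}y_o\le m_P,\tag{4}$$

$$S^-_{it}\le I_{it}\le S^+_{it}.\tag{5}$$

A *plan* is a solution of (2)–(4). Its *excess* is the largest amount by which it violates a constraint (5). A plan with zero excess is *feasible*, and OPT is the least cost of a feasible plan.

*Theorem 1:* There is a deterministic polynomial algorithm that either correctly reports infeasibility or returns a plan with excess at most $C$ and cost at most $(2+11\kappa)\,\mathrm{OPT}\le13\kappa\,\mathrm{OPT}$. Without inventory limits, the returned plan is feasible.

*Theorem 2:* There is an absolute constant $c>0$ with the following property. Fix a rational $\kappa\ge1$. Consider basic instances with two tankers per period, no inventory limits, zero fixed and unit costs, and the same rates for all clients. It is NP-hard to approximate OPT within

- (a) $1+c\kappa$, if the rates $h_t,g_t\in\{1,\kappa\}$ may vary over time;
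- (b) $1+c\sqrt\kappa$, if $h_t=1$ and $g_t=\kappa$ for all $t$.

*Theorem 3:* For basic instances with two tankers per period and time-varying inventory limits, it is NP-hard to distinguish feasible instances from instances having no plan with excess less than $C/8$.

We take the tanker load as the unit, so $C=1$. Until the end of Section IV, we also assume that each client has exactly one option per period. To obtain this form, split a period into one subperiod per option. The last subperiod keeps the demand, rates, and limits. The others have zero demand, zero rates, and no limits. A period without options receives one in a pool with no tankers. Clients may then have different horizons, which is harmless because they interact only through (4).

We index a client's options by $t$ and omit $i$ when possible. For a vector $v$, write $v[t]=v_1+\dots+v_t$. The function $H_t$ is convex and subadditive, and

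$$H_t(e)\le\max(h_t,g_t)\,|e|\le\kappa H_t(e).\tag{6}$$

The first property allows us to discard oil during the construction.

*Property 1:* Suppose that $x\ge0$, $I_0=I_T=0$, and $I_t-I_{t-1}\le x_t-D_t$ for all $t$. Then (2) has a solution $(x',I')$ with $0\le x'\le x$ and with each $I'_t$ between $0$ and $I_t$.

*Proof:* Regard $I_t$ as a flow between periods $t$ and $t+1$, directed according to its sign. The sources are the deliveries. The sinks are the demands and the slacks of the inequalities. The flow is acyclic, so it decomposes into paths. Delete the paths that end in a slack. $\square$

For a *level* $\omega\in[0,1)$, define

$$N^\omega_t=\lfloor D[t]+\omega\rfloor .$$

This is a cumulative demand made of full loads. If $\omega$ is uniform, then $\mathbb E_\omega N^\omega_t=D[t]$.

The *level relaxation* has fractional tanker numbers $\bar y$ satisfying (4). For each client and level, it has shipments $a^\omega_t$ and inventories $e^\omega_t=a^\omega[t]-N^\omega_t$ such that

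$$0\le a^\omega_t\le\bar y_t,\qquad e^\omega_T=0,\tag{7}$$

$$\lfloor D[t]+S^-_t+\omega\rfloor\le a^\omega[t]\le\lfloor D[t]+S^+_t+\omega\rfloor .\tag{8}$$

It minimizes $F+U+W$, where the following sums run over all clients and periods:

$$F=\sum K_t\bar y_t,\qquad U=\sum p_t\,\mathbb E_\omega a^\omega_t,\qquad W=\sum\mathbb E_\omega H_t(e^\omega_t).$$

Each client and period contributes at most three breakpoints in $\omega$. These divide $[0,1)$ into polynomially many half-open *pieces* on which all the floors are constant. We take $a^\omega$ constant on each piece. The relaxation is then a linear program of polynomial size.

*Property 2:* The optimal value of the level relaxation is at most OPT.

*Proof:* Given a feasible plan, put $\bar y=y$ and $a^\omega[t]=\lfloor x[t]+\omega\rfloor$. Then $0\le a^\omega_t\le\lceil x_t\rceil\le y_t$, and (7) and (8) hold. The mean of $a^\omega_t$ is $x_t$. The quantity

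$$e^\omega_t=\lfloor D[t]+I_t+\omega\rfloor-\lfloor D[t]+\omega\rfloor$$

has mean $I_t$, and it is either zero or of the sign of $I_t$. Hence, $\mathbb E_\omega H_t(e^\omega_t)=H_t(I_t)$. Averaging over each piece preserves the constraints and, by convexity, does not increase the cost. $\square$

*Example 1:* There are three periods with one tanker each. Two clients both have demands $(\frac12,0,\frac12)$, with $h=g=1$ and $K=p=0$. Levels $\omega\ge\frac12$ demand one load in period 1, and the other levels demand one load in period 3. An optimal solution of the relaxation gives each client $\bar y=(\frac12,\frac12,\frac12)$, with $a^\omega=(\frac12,\frac12,0)$ and $a^\omega=(0,\frac12,\frac12)$, respectively. Its value is 1. $\square$

## IV. A POLYNOMIAL APPROXIMATION ALGORITHM

If the relaxation is infeasible, so is the instance. Otherwise, fix an optimal solution and a *reference level* $\xi\in[0,1)$. The shipments $a^\xi$ will be rounded to *main* tankers. The difference between the other levels and $\xi$ will be carried by *auxiliary* tankers. Both kinds come from the given fleet.

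### A. Residual Profiles

Consider one client. Let $\Lambda^\omega=[0,1]$ if $\omega\ge\xi$, and $\Lambda^\omega=[-1,0]$ otherwise. For every $t$, the integer

$$\delta^\omega_t=N^\omega_t-N^\xi_t$$

belongs to $\Lambda^\omega$. Let $\operatorname{cl}_\omega$ map a real number to the nearest point of $\Lambda^\omega$. This map is nondecreasing and 1-Lipschitz, and it fixes $\delta^\omega_t$.

*Definition 1:* The *residual profile* of level $\omega$ and its *rises* are

$$Q^\omega_t=\operatorname{cl}_\omega\big(a^\omega[t]-a^\xi[t]\big),\qquad u^\omega_t=(Q^\omega_t-Q^\omega_{t-1})^+ .$$

We also put

$$w_t=\mathbb E_\omega|Q^\omega_t-\delta^\omega_t|,\qquad \bar u_t=\mathbb E_\omega u^\omega_t,\qquad \sigma_t=\max_\omega u^\omega_t .$$

*Property 3:* For every level $\omega$:

- (a) $Q^\omega_0=0$ and $Q^\omega_T=\delta^\omega_T$;
- (b) $Q^\omega_t-\delta^\omega_t$ lies between $0$ and $e^\omega_t-e^\xi_t$;
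- (c) $u^\omega_t\le\min(1,\ a^\omega_t,\ \bar y_t-a^\xi_t)$.

*Proof:* We have $a^\omega[t]-a^\xi[t]=\delta^\omega_t+e^\omega_t-e^\xi_t$, which gives (a) and (b). A rise is at most the length of $\Lambda^\omega$ and at most $(a^\omega_t-a^\xi_t)^+$. This gives (c). $\square$

In particular, $w_t$, $\bar u_t$, and $\sigma_t$ are at most 1. Every piece has positive length, so $\sigma_t>0$ implies $\bar u_t>0$. These three quantities depend on $\xi$ only through its piece.

### B. Blocks and Cells

We partition the horizon into intervals called *blocks*, and we choose a *retained mass* $\sigma'_t\in[0,\sigma_t]$ in each period. Boundary $t$ separates periods $t$ and $t+1$. For an interval $B$, define

$$\psi(B)=\sum_{t\in B}p_t\bar u_t,\qquad r(B)=\sum_{t\in B:\ \sigma_t>0}\bar u_t\Big(1-\frac{\sigma'_t}{\sigma_t}\Big),\qquad \sigma'(B)=\sum_{t\in B}\sigma'_t .$$

Thus, $r(B)$ is the mean rise that the retained mass does not support.

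Start with $\lambda=1$ and $\sigma'=0$. Each period is an *open* block. Apply the first applicable rule below, and repeat.

1. Suppose that a period $t$ of an open block $B$ has $\sigma'_t<\sigma_t$ and $p_t\lambda\le\psi(B)$. Raise $\sigma'_t$ until $\sigma'_t=\sigma_t$ or $\sigma'(B)=1$. If $\sigma'(B)=1$, then *close* $B$ and set $\lambda_B=\lambda$.
2. Suppose that the boundary $t$ between two open blocks has $w_t\ge\lambda$. Replace them by their union $B$. If $\sigma'(B)\ge1$, then close $B$ and set $\lambda_B=\lambda$. Otherwise, $B$ is open.
3. Lower $\lambda$ to the largest nonnegative value at which Rule 1 or Rule 2 applies. If there is no such value, stop.

*Definition 2:* A block closed by Rule 2 has two *cells*, namely the two blocks just joined. Every other final block is one cell. A *cut* is a boundary between two consecutive cells.

*Property 4:* The procedure stops after $O(T)$ steps. Every cell has retained mass at most 1, and every open block has $r(B)=0$. Every closed block $B$ satisfies:

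- (a) $\sigma'(B)\ge1$ and $r(B)\le2\lambda_B$;
- (b) $p_t\lambda_B\le\psi(B)$ whenever $t\in B$ and $\sigma'_t>0$;
- (c) $w_t\ge\lambda_B$ whenever $t,t+1\in B$.

Moreover, each cut $t$ can be *charged* to a closed block $B$ that contains $t$ or $t+1$ and has $w_t\le\lambda_B$. At most three cuts are charged to one block.

*Proof:* See Appendix I.

The purpose of this structure is as follows. Inside a cell, the residual profiles can be reproduced in expectation. The errors arise at the cuts and from the mass that was not retained. They have mean $O(\lambda_B)$, and they can be supplied by a tanker anywhere in $B$. Parts (b) and (c) show that the relaxation already pays for purchases and flows of this size.

### C. Allocation of Tankers

Let $z_t$ and $z'_t$ be the numbers of main and auxiliary tankers. For all clients together, consider the polytope given by $z,z'\ge0$, the pool constraints (4) for $y=z+z'$, and

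$$\lfloor a^\xi[t]\rfloor\le z[t]\le\lceil a^\xi[t]\rceil\quad\text{for all }t,\tag{9}$$

$$z'(G)\le1\ \text{ for cells }G,\qquad z'(B)\ge1\ \text{ for closed blocks }B,\qquad z'_t=0\ \text{ if }\sigma'_t=0.\tag{10}$$

*Property 5:* In polynomial time, one can find a distribution on polynomially many integer points of this polytope such that $\mathbb Ez=a^\xi$ and $\mathbb Ez'=\sigma'$.

*Proof:* The point $(a^\xi,\sigma')$ lies in the polytope by Properties 3(c) and 4. The sets of variables summed in (9) and (10) form a laminar family: any two are nested or disjoint. The pools form a second laminar family. The incidence matrix of the union of two laminar families is totally unimodular [17, Ch. 41], so the polytope is integral. A rational point of an explicitly given polytope can be written as a convex combination of vertices in polynomial time [18, Ch. 6]. $\square$

No independence between different cells is needed below.

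*Example 1 (Continued):* Take $\xi=\frac12$. For $\omega<\frac12$, we have $\delta^\omega=(-1,-1,0)$ and $Q^\omega=(-\frac12,-\frac12,0)$. The horizon becomes one open block with $\sigma'=(0,0,\frac12)$. One client receives a main tanker in period 1, and the other receives one in period 2. One of them also receives an auxiliary tanker in period 3. With the best loads, the cost is $1$ or $\frac32$. $\square$

### D. Loads and Total Cost

Draw $(z,z')$ as in Property 5, and draw $\omega$ uniformly and independently of it.

*Property 6:* For each client, there is a random sequence $Q^*_0,\dots,Q^*_T$ in $\Lambda^\omega$ such that $Q^*_0=0$, $Q^*_T=\delta^\omega_T$, and

$$Q^*_t-Q^*_{t-1}\le z'_t,\tag{11}$$

$$\mathbb E\sum_tp_t(Q^*_t-Q^*_{t-1})^+\le6\sum_tp_t\bar u_t,\tag{12}$$

$$\mathbb EH_t(Q^*_t-\delta^\omega_t)\le\mathbb E_\omega H_t(Q^\omega_t-\delta^\omega_t)+5\max(h_t,g_t)\,w_t.\tag{13}$$

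*Proof:* We omit the superscript $\omega$ and proceed in three steps.

*Step 1: one cell.* Let $G=\{s,\dots,s'\}$ be a cell. Put $u'_t=u_t\sigma'_t/\sigma_t$, with $u'_t=0$ if $\sigma_t=0$. Put $A_{s-1}=0$ and $A_t=u'_s+\dots+u'_t$. Since $u'_t\le\sigma'_t$, we have $A_{s'}\le1$. Hence, the sets

$$E_t=\{\phi\in[0,1):\lfloor A_t+\phi\rfloor>\lfloor A_{t-1}+\phi\rfloor\},\qquad t\in G,$$

are disjoint and have measures $u'_t$. Enlarge them to disjoint subsets $\hat E_t$ of $[0,1)$ with measures $\sigma'_t$.

The cell has at most one auxiliary tanker, and it is in period $t$ with probability $\sigma'_t$. In that case, draw $\phi_G$ uniformly from $\hat E_t$. If there is no such tanker, draw $\phi_G$ uniformly outside all the $\hat E_t$. Given $\omega$, the variable $\phi_G$ is then uniform on $[0,1)$. The indicator $\chi_t$ of the event $\phi_G\in E_t$ satisfies $\chi_t\le z'_t$.

For $s-1\le t\le s'$, define

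$$Q^G_t=\lfloor A_t+\phi_G\rfloor-\lfloor A_t-Q_t+\phi_G\rfloor .$$

Given $\omega$, this variable takes only the values $\lfloor Q_t\rfloor$ and $\lceil Q_t\rceil$, and its mean is $Q_t$. Since $\delta_t$ is an integer,

$$\mathbb E\big[(Q^G_t-\delta_t)^\pm\mid\omega\big]=(Q_t-\delta_t)^\pm .\tag{14}$$

In period $t$, the first floor rises by $\chi_t$. The argument of the second floor falls by at most $u_t-u'_t$. Thus, $Q^G_t-Q^G_{t-1}$ is at most $\chi_t$ plus a nonnegative error whose conditional mean is at most $u_t-u'_t$. Over a block $B$, these errors have total mean at most $r(B)$.

*Step 2: joining the cells.* Let $t$ be a cut between a cell $G$ and the next cell $G'$. By (14),

$$\mathbb E(Q^{G'}_t-Q^G_t)^+\le\mathbb E(Q^{G'}_t-\delta_t)^++\mathbb E(Q^G_t-\delta_t)^-=w_t .$$

If the cut is charged to the block containing period $t$, put $\hat Q_t=Q^{G'}_t$. Otherwise, put $\hat Q_t=Q^G_t$. In both cases, the mismatch enters the increment of $\hat Q$ in a period of the charged block. For every other index $t\in\{0,\dots,T\}$, only one cell defines a value, and we let $\hat Q_t$ be that value.

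Then $\hat Q$ satisfies (14), and $\hat Q_0=0$ and $\hat Q_T=\delta_T$. Furthermore,

$$\hat Q_t-\hat Q_{t-1}\le\chi_t+J_t,$$

where $J_t\ge0$ collects the errors and the positive mismatches of period $t$. In open blocks, $J_t=0$. In a closed block, Property 4 shows that $J(B)=\sum_{t\in B}J_t$ satisfies

$$\mathbb EJ(B)\le r(B)+3\lambda_B\le5\lambda_B.\tag{15}$$

*Step 3: supplying the errors.* By (10), each closed block $B$ has an auxiliary tanker in some period $\tau$ with $\sigma'_\tau>0$. For $t\in B$, put

$$\Gamma_t=J(B)\,\mathbf 1[t\ge\tau]-\sum_{j\in B,\ j\le t}J_j .$$

Put $\Gamma_t=0$ elsewhere, and define $Q^*_t=\operatorname{cl}_\omega(\hat Q_t+\Gamma_t)$. The correction vanishes in the last period of every block, so the two end values are unchanged.

The increment of $\hat Q+\Gamma$ in period $t$ is at most $\chi_t$, plus $J(B)$ if $t=\tau$. It can therefore be positive only when $z'_t=1$. Applying $\operatorname{cl}_\omega$ does not increase the positive part of an increment, and it bounds every increment by 1. This proves (11).

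The terms $\chi_t$ contribute at most $\sum_tp_t\bar u_t$ to (12). By (15) and Property 4(b), a closed block contributes at most a further

$$5\lambda_B\max\{p_t:t\in B,\ \sigma'_t>0\}\le5\psi(B).$$

This proves (12).

Finally, $\Gamma_t\ne0$ requires that $t$ and $t+1$ lie in the same closed block $B$, and then $|\Gamma_t|\le J(B)$. By (15) and Property 4(c), $\mathbb E|\Gamma_t|\le5w_t$. The map $\operatorname{cl}_\omega$ moves a value toward $\delta_t$ without passing it. Hence,

$$H_t(Q^*_t-\delta_t)\le H_t(\hat Q_t-\delta_t)+\max(h_t,g_t)|\Gamma_t|.$$

Taking expectations and using (14) gives (13). $\square$

*Proof of Theorem 1:* Let $\mathbb E'$ denote expectation conditional on $(z,z')$. Under this conditioning, $\omega$ is still uniform. Define

$$y_t=z_t+z'_t,\qquad x_t=z_t+\mathbb E'(Q^*_t-Q^*_{t-1})^+,\qquad I_t=z[t]+\mathbb E'Q^*_t-D[t].$$

Constraints (3) and (4) hold by (11) and Property 5. Also, $I_t-I_{t-1}\le x_t-D_t$. Since $\mathbb E'\delta^\omega_t=D[t]-N^\xi_t$,

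$$I_t=\big(z[t]-N^\xi_t\big)+\mathbb E'\big(Q^*_t-\delta^\omega_t\big).\tag{16}$$

By (7) and (9), $z[T]=N^\xi_T$. Thus, $I_0=I_T=0$.

The bounds in (8) are integers or infinite, so (9) gives

$$D[t]+S^-_t+\xi-1\le z[t]\le D[t]+S^+_t+\xi .$$

Since $Q^*_t\in\Lambda^\omega$, we have $-\xi\le\mathbb E'Q^*_t\le1-\xi$. Therefore, $S^-_t-1\le I_t\le S^+_t+1$. Property 1 now yields a plan with tanker numbers $y$, excess at most 1, and no greater cost.

It remains to bound the cost. For the fixed costs, $\mathbb Ey_t=a^\xi_t+\sigma'_t\le\bar y_t$. For the unit costs, (12) and Property 3(c) give

$$\mathbb E\sum_tp_tx_t\le\sum_tp_ta^\xi_t+6\sum_tp_t\,\mathbb E_\omega a^\omega_t .$$

For the inventory costs, $H_t$ is linear between consecutive integers, so $\mathbb EH_t(z[t]-N^\xi_t)=H_t(e^\xi_t)$. Property 3(b) and (6) give

$$H_t(Q^\omega_t-\delta^\omega_t)\le H_t(e^\omega_t)+\kappa H_t(e^\xi_t),\qquad \max(h_t,g_t)\,w_t\le\kappa\,\mathbb E_\omega H_t(e^\omega_t)+\kappa H_t(e^\xi_t).$$

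Combining these bounds with (13), (16), and convexity, we obtain

$$\mathbb EH_t(I_t)\le(1+6\kappa)H_t(e^\xi_t)+(1+5\kappa)\,\mathbb E_\omega H_t(e^\omega_t).$$

Now average over a uniform reference level $\xi$. The expected total cost is at most

$$F+7U+(2+11\kappa)W\le(2+11\kappa)\,\mathrm{OPT}.\tag{17}$$

The algorithm itself uses no randomness. It takes one $\xi$ from each piece, builds the blocks, and lists the integer points of Property 5. For each resulting $y$, it finds the cheapest loads with excess at most 1 by linear programming. There are polynomially many candidates, and the best one costs no more than the average (17). $\square$

## V. LOWER BOUNDS

In this section, instances are basic, $C=1$, and fixed and unit costs are zero. All clients have the same rates. We call the interval between periods $t$ and $t+1$ a *gap*, and we attach the cost $H_t(I_t)$ to it.

An instance of three-dimensional matching consists of disjoint sets $X_1,X_2,X_3$ of size $q$ and a set $\mathcal E\subseteq X_1\times X_2\times X_3$ of triples. We use the following result of Petrank [19]. There is a constant $\varepsilon_0>0$ such that, even if every element lies in at most three triples, it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\varepsilon_0)q$ disjoint triples. We may assume that every element $v$ has degree $\deg v\ge1$. Note that $|\mathcal E|\le3q$.

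The next property allows us to work with a varying fleet.

*Property 7:* Consider an instance with no inventory limits and with $m_t\in\{0,1,2\}$ tankers in period $t$. Raise the fleet to two tankers in every period, and add a client with demands $2-m_t$. The optimal cost does not change.

*Proof:* See Appendix II.

### A. A Three-Site Pattern

A *pattern* consists of three periods, called *sites*, with demands $d_1+d_2+d_3=1$. Two *stretches* of gaps separate the sites. For a nonempty set $S$ of sites, let $\gamma(S)$ be the least inventory cost of meeting these demands by uncapacitated deliveries at $S$. The sets $\{2\}$ and $\{1,3\}$ are called *regular*.

*Pattern A* has demands $(\frac12,0,\frac12)$ and stretches of one gap each. The rates $(h,g)$ are $(\kappa,1)$ on the first stretch and $(1,\kappa)$ on the second.

*Pattern B* has rates $(1,\kappa)$ throughout. With $b=\lfloor\sqrt\kappa\rfloor$, its demands are $(0,2,b)/(b+2)$, and its stretches have $b$ and 2 gaps.

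Table I lists the costs. It also defines site prices $\pi_j$ and constants $V$, $\Delta$, and $\beta$.

**TABLE I. Costs and Prices of the Two Patterns**

| Quantity | Pattern A, times 2 | Pattern B, times $b+2$ |
|---|---|---|
| $\gamma(\{2\})$ | $2$ | $2b$ |
| $\gamma(\{1,3\})$ | $0$ | $2b$ |
| $\gamma(\{1\})$ | $\kappa+1$ | $b^2+4b$ |
| $\gamma(\{3\})$ | $\kappa+1$ | $4\kappa$ |
| $\gamma(\{1,2\})$ | $1$ | $2b$ |
| $\gamma(\{2,3\})$ | $1$ | $0$ |
| $\gamma(\{1,2,3\})$ | $0$ | $0$ |
| $\pi_1$ | $1+\kappa/2$ | $b^2$ |
| $\pi_2$ | $\kappa$ | $2b+3b^2/2$ |
| $\pi_3$ | $1+\kappa/2$ | $2b+b^2/2$ |
| $V$ | $2+\kappa$ | $4b+3b^2/2$ |
| $\Delta$ | $\kappa/2$ | $b^2/2$ |
| $\beta$ | $2$ | $2b$ |

For a multiset $S$ of sites, $\gamma(S)$ is the cost of its support, and $\pi(S)$ counts prices with multiplicity. A multiset with a repeated site is not regular.

*Property 8:* If $S$ is regular, then $\gamma(S)+\pi(S)=V$ and $\gamma(S)\le\beta$. Every other nonempty multiset has $\gamma(S)+\pi(S)\ge V+\Delta$. Moreover, $V\le11\Delta$. The ratio $\Delta/\beta$ equals $\kappa/4$ for Pattern A and is at least $\sqrt\kappa/8$ for Pattern B.

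*Proof:* For sets, substitute the entries of Table I, using $\kappa\ge b^2\ge b\ge1$ and $b\ge\sqrt\kappa/2$. Repeating a site $j$ adds $\pi_j\ge\Delta$. $\square$

### B. Proof of Theorem 2

We use one pattern at two time scales. Small copies decide which clients have spare room on their tankers. A large copy requires each client to have spare room at suitable times.

*Construction.* There is one client for each triple. Put

$$k_v=1\quad(v\in X_1\cup X_3),\qquad k_v=\deg v-1\quad(v\in X_2).$$

Let $\ell$ be the number of gaps in the pattern, and choose an integer $L\ge\max(\kappa\ell,\,V+\Delta)$.

The *station* of an element $v$ is a copy of the pattern with a buffer of $L$ gaps on each side. The buffers have rates $(1,\kappa)$. The three sites have $k_v$, $\deg v-k_v$, and $k_v$ tankers, each of these numbers being at most two. The *members* of the station are the triples containing $v$. Each member has the demands of the pattern there.

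*Zone* $j$ is the concatenation of the stations of $X_j$. The three zones are joined by two *links*. The links are the two stretches of the pattern, each lengthened by an integer factor $M$. Put $\theta=1/96$. Every client has a further *small demand* $\theta d_j/M$ in the first period of zone $j$. There are no other demands or tankers. With Pattern B, all rates are $(1,\kappa)$.

Define

$$Z_0=\sum_v\Big[k_v\gamma(\{1,3\})+(\deg v-k_v)\gamma(\{2\})\Big]+\theta\Big[q\gamma(\{1,3\})+(|\mathcal E|-q)\gamma(\{2\})\Big].$$

Then $Z_0\le4|\mathcal E|\beta\le12q\beta$.

*Instances with $q$ disjoint triples.* A chosen triple uses sites $\{1,3\}$ at its stations in zones 1 and 3, and site 2 at its station in zone 2. Every other triple does the opposite. This uses exactly the available tankers.

Where a client has two tankers, one of them has at least half a load of spare room. Ship each small demand on such a tanker, in the zone that is cheapest in the pattern. The station demands and the links cost at most $Z_0$. Carrying the small demands within the zones adds at most

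$$\rho=|\mathcal E|\cdot\frac{\theta}{M}\cdot\kappa\cdot3q(2L+\ell).$$

Choose $M$, polynomial in $q$, so that $\rho\le\min(q\beta,\ \theta\Delta\varepsilon_0q/2)$. Then $\mathrm{OPT}\le Z_0+\rho\le13q\beta$.

*Instances with at most $(1-\varepsilon_0)q$ disjoint triples.* Consider any plan. We bound the costs of the stations and of the links separately.

Take a member of a station, and let $S$ be the multiset of its tankers there. Its inventories on the two buffers are constants $f$ and $f'$, which cost at least $L(|f|+|f'|)$. If $S$ is empty, then $f-f'=1$, and this cost is at least $V+\Delta$.

If $S$ is not empty, at most $|f|+|f'|$ units of its station demand are supplied from outside. Supplying them from a site of $S$ instead would cost at most $\kappa\ell\le L$ per unit. Hence, its cost in the station, buffers included, is at least $\gamma(S)$.

In both cases, Property 8 shows that its cost is at least $V-\pi(S)$, and at least $V-\pi(S)+\Delta$ if $S$ is not regular.

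Call a station *spoiled* if the multiset of some member is not regular. The members' prices sum to at most $k_v(\pi_1+\pi_3)+(\deg v-k_v)\pi_2$. The cost in the station of $v$ is therefore at least

$$k_v\gamma(\{1,3\})+(\deg v-k_v)\gamma(\{2\})+\Delta\cdot\mathbf 1[\text{spoiled}].\tag{18}$$

In an unspoiled station, at most $k_v$ members use $\{1,3\}$, and at most $\deg v-k_v$ use $\{2\}$. Both bounds must be attained, so the members use all its tankers.

Call a client *clean* if it is not a member of a spoiled station and uses no tanker of such a station. A station has at most three members and five tankers. If $n_1$ clients are not clean, there are thus at least $n_1/8$ spoiled stations.

In each zone, a clean client has one or two tankers, all at its own station. Let $R$ be the set of zones where it has two. Let $f_1,f_2$ be its inventories on the links, and put $f_0=f_3=0$. If $j\notin R$, its station demand equals the capacity of its only tanker in zone $j$, so

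$$f_j-f_{j-1}\le-\theta d_j/M .$$

Summing over $j$ shows that $R$ cannot be empty. Moreover, $(M/\theta)f$ is an inventory sequence for the pattern with deliveries at $R$, possibly with discarded oil. By Property 1, the client pays at least $\theta\gamma(R)$ on the links.

At most $q$, $|\mathcal E|-q$, and $q$ clean clients have $1\in R$, $2\in R$, and $3\in R$, respectively. Let $n_2$ be the number of clean clients whose set $R$ is not regular. By Property 8, the links cost at least

$$\theta\Big[q\gamma(\{1,3\})+(|\mathcal E|-q)\gamma(\{2\})-Vn_1+\Delta n_2\Big].\tag{19}$$

Add (18) over all stations to (19). Since $\Delta/8-\theta V\ge\theta\Delta$, the plan costs at least $Z_0+\theta\Delta(n_1+n_2)$.

For at least $q-n_1-n_2$ elements $v\in X_2$, all triples containing $v$ are clean and have regular sets $R$. Since $k_v=\deg v-1$, one of these triples has $R=\{1,3\}$. The triples obtained in this way are disjoint, because $k_v=1$ on $X_1\cup X_3$. It follows that $n_1+n_2\ge\varepsilon_0q$, and

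$$\mathrm{OPT}\ge Z_0+\theta\Delta\varepsilon_0q\ge(Z_0+\rho)\Big(1+\frac{\theta\varepsilon_0}{26}\cdot\frac\Delta\beta\Big).$$

For fixed $\kappa$, the construction has polynomial size. Property 7 makes the fleet equal to two in every period. Patterns A and B now give (a) and (b), for any positive $c<\theta\varepsilon_0/208$. $\square$

*Corollary 1:* With a limited fleet, the stationary-cost problem of [1] has no polynomial-time approximation scheme unless P = NP. This holds even for two tankers, $h=g$, and no inventory limits.

### C. Proof of Theorem 3

Use the same clients, the same numbers of tankers at the sites, and the same three zones. There are now no buffers or links. Each station consists of three consecutive periods, in which each member has demands $(\frac12,0,\frac12)$. Add one initial and one final period without tankers. In each of these two periods, every client has demand $\frac18$. There are no other demands.

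The limits of a client are $[-\frac18,\frac18]$, with the following exceptions:

- after the first period of each of its stations, the lower limit is $-\frac58$;
- after the second period of each of its stations, the upper limit is $\frac58$;
- at the end of zone 1, the upper limit is $0$;
- at the end of zone 2, the lower limit is $0$.

Suppose that there are $q$ disjoint triples, and assign the tankers as in Section V-B. A chosen triple receives an additional $\frac18$ in each of zones 1 and 3. Every other triple receives an additional $\frac14$ in zone 2. This plan is feasible.

Conversely, consider a plan with excess $\eta<\frac18$. Suppose that a member has no tanker in the first two periods of a station. Its inventory then falls by $\frac12$, from at most $\frac18+\eta$ to at least $-\frac18-\eta$. This is impossible. The same argument applies to the last two periods. Hence, each member uses site 2 or both sites 1 and 3. Counting tankers shows that exactly $k_v$ members use $\{1,3\}$, the others use $\{2\}$, and no tanker remains.

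Let $R$ be the set of zones in which a client has two tankers. If $R$ misses $\{1,2\}$, its inventory at the end of zone 2 is at most $-\frac18<-\eta$. If $R$ misses $\{2,3\}$, its final inventory is at most $\eta-\frac18<0$. Both are impossible. For each $v\in X_2$, exactly one triple containing $v$ has $2\notin R$, and this triple must have $R=\{1,3\}$. These $q$ triples are disjoint.

Finally, let $m_t$ be the fleet used above. Raise it to two, and add a client with demands $2-m_t$ and both limits zero. In a plan with excess below $\frac18$, this client needs at least $2-m_t$ tankers in period $t$. It can be served exactly with that many. The reduction is therefore unchanged. $\square$

## VI. CONCLUSION

We have studied crude oil transportation with a limited fleet of identical tankers, outsourcing, and time-varying purchase costs. A polynomial algorithm respects the fleet size and tanker capacity, exceeds inventory limits by at most one load, and has ratio at most $13\kappa$. When rates and limits may vary over time, both guarantees are optimal up to constant factors unless P = NP. Two tankers already rule out an approximation scheme in the stationary model of [1].

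Three questions remain. For stationary rates, the best ratio is only shown to lie between the orders $\sqrt\kappa$ and $\kappa$. The algorithm does not cover voyages that occupy a tanker over several overlapping periods. It also does not cover tankers of different sizes, or tankers that carry several grades of oil with different cost rates.

## APPENDIX I: PROOF OF PROPERTY 4

Each use of Rule 1 fills a period or closes a block. Each use of Rule 2 removes a boundary between blocks. Rule 3 is followed by one of the other rules or by termination. Hence, there are $O(T)$ steps.

The following statements hold initially and are preserved by every rule.

1. Every open block has $\sigma'(B)<1$.
2. If $t$ lies in an open block $B$ and $\sigma'_t>0$, then $p_t\lambda\le\psi(B)$.
3. A boundary inside an open block has $w_t\ge\lambda$.
4. A boundary between two open blocks has $w_t\le\lambda$.

Statements 2 and 3 are preserved because $\lambda$ only decreases and $\psi$ only increases under unions. Statement 4 holds initially because $w_t\le1$, and Rule 3 never passes a value at which Rule 2 applies. Statements 1–3 give the bound on the mass of a cell, as well as parts (b) and (c). A block is closed only when $\sigma'(B)\ge1$.

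We next bound $r(B)$. Consider a moment when Rule 1 is not applicable, or a moment just after Rule 3. In an open block $B$, every period with $\sigma'_t<\sigma_t$ then has $p_t>0$ and $p_t\lambda\ge\psi(B)$. If there is no such period, then $r(B)=0$. Otherwise, such a period has $\bar u_t>0$, so $\psi(B)>0$, and

$$r(B)\le\sum_{t\in B:\ \sigma'_t<\sigma_t}\bar u_t\le\frac{\lambda}{\psi(B)}\sum_{t\in B}p_t\bar u_t=\lambda .$$

Initially, too, $r(B)\le1=\lambda$. Rule 2 is used only when Rule 1 is not applicable, so it creates a block with $r(B)\le2\lambda$. Rule 1 never increases $r(B)$. Thus, $r(B)\le2\lambda_B$ when $B$ is closed, which completes (a).

At termination, no rule applies even at $\lambda=0$. Hence, $\sigma'=\sigma$ in every open block, and no two open blocks are adjacent.

A cut inside a two-cell block has $w_t=\lambda_B$, and we charge it to that block. Every other cut borders a closed block. Charge it to the adjacent block that was closed first. Just before this closure, both sides of the cut were open, so $w_t\le\lambda_B$ by Statement 4. A block can be charged only with its two ends and its middle cut. $\square$

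## APPENDIX II: PROOF OF PROPERTY 7

A plan for the original instance extends at no cost by serving the new client on time with the added tankers.

Conversely, take a plan for the enlarged instance. A *slot* is one tanker in one period. Mark $2-m_t$ slots of period $t$ as *reserved*, and identify them with the new client's unit demands in that period.

For slots $s$ and $s'$, let $\operatorname{dist}(s,s')$ be the inventory cost of delivering one unit in the period of $s$ for use in the period of $s'$. This directed distance satisfies the triangle inequality and is the same for all clients.

By integrality of network flows, we may assume that the new client receives full loads. Decompose its flow into paths. This gives an injective map $\mu$ from the reserved slots to the slots that it uses. Its cost is $\sum_s\operatorname{dist}(\mu(s),s)$.

Suppose that an original client uses a reserved slot $s$. Then $s$ is not in the image of $\mu$. The sequence $s,\mu(s),\mu(\mu(s)),\dots$ therefore reaches an unreserved slot $s'$, which is used by the new client. Move the original client's load from $s$ to $s'$. Since this load is at most 1, its cost increases by at most $\operatorname{dist}(s',s)$. This is at most the new client's cost along the sequence.

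Sequences starting from different slots are disjoint because $\mu$ is injective. Performing all these moves and deleting the new client gives a plan for the original instance with no greater cost. $\square$

## REFERENCES

[1] C. Chu, F. Chu, M. Zhou, H. Chen, and Q. Shen, "A polynomial dynamic programming algorithm for crude oil transportation planning," *IEEE Trans. Autom. Sci. Eng.*, vol. 9, no. 1, pp. 42–55, 2012.

[2] U. S. Karmarkar and L. Schrage, "The deterministic dynamic product cycling problem," *Oper. Res.*, vol. 33, no. 2, 1985.

[3] A. J. Miller and L. A. Wolsey, "Tight MIP formulations for multi-item discrete lot-sizing problems," *Oper. Res.*, vol. 51, no. 4, 2003.

[4] G. R. Bitran and H. Matsuo, "The multi-item capacitated lot size problem: Error bounds of Manne's formulations," *Manage. Sci.*, vol. 32, no. 3, 1986.

[5] R. Levi, A. Lodi, and M. Sviridenko, "Approximation algorithms for the capacitated multi-item lot-sizing problem via flow-cover inequalities," *Math. Oper. Res.*, vol. 33, no. 2, 2008.

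[6] S. Li, "Constant approximation algorithm for non-uniform capacitated multi-item lot-sizing via strong covering inequalities," in *Proc. SODA*, 2017. arXiv:1610.02056.

[7] R. Krishnaswamy, A. Kumar, V. Nagarajan, Y. Sabharwal, and B. Saha, "The matroid median problem," in *Proc. SODA*, 2011.

[8] C. Swamy, "Improved approximation algorithms for matroid and knapsack median problems and applications," in *Proc. APPROX*, 2014. arXiv:1310.7834.

[9] R. Krishnaswamy, S. Li, and S. Sandeep, "Constant approximation for $k$-median and $k$-means with outliers via iterative rounding," in *Proc. STOC*, 2018. arXiv:1711.01323.

[10] S. Li, "On uniform capacitated $k$-median beyond the natural LP relaxation," in *Proc. SODA*, 2015. arXiv:1409.6739.

[11] J. Byrka, B. Rybicki, and S. Uniyal, "An approximation algorithm for uniform capacitated $k$-median problem with $1+\epsilon$ capacity violation," in *Proc. IPCO*, 2016. arXiv:1511.07494.

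[12] R. Kleinberg and A. Mishra, "NP-hardness and a PTAS for the pinwheel problem," arXiv:2604.13974, 2026.

[13] Y. Pochet and L. A. Wolsey, "Polyhedra for lot-sizing with Wagner–Whitin costs," *Math. Program.*, vol. 67, 1994.

[14] M. Van Vyve, "Linear-programming extended formulations for the single-item lot-sizing problem with backlogging and constant capacity," *Math. Program.*, vol. 108, 2006.

[15] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Math. Program.*, vol. 62, 1993.

[16] J. K. Lenstra, D. B. Shmoys, and É. Tardos, "Approximation algorithms for scheduling unrelated parallel machines," *Math. Program.*, vol. 46, 1990.

[17] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Berlin: Springer, 2003.

[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer, 1988.

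[19] E. Petrank, "The hardness of approximation: Gap location," *Comput. Complexity*, vol. 4, pp. 133–157, 1994.
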